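\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\E}{\mathbf{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\hmu}{\widehat{\boldsymbol{\mu}}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calY}{\mathcal{Y}}
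\newcommand{\calU}{\mathcal{U}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\REFL}{\mathrm{REFL}}
\newcommand{\ROT}{\mathrm{ROT}}
\newcommand{\SHIFT}{\mathrm{SHIFT}}

\begin{document}

\title{Mean estimation with a catalyst;\\
or, a short proof of the Kothari--O'Donnell theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kothari and O'Donnell showed that $O(n)$ quantum uses of ``the code'' for a real
random variable suffice to estimate its mean to within $\sigma/n$, where the
standard deviation $\sigma$ is unknown. We give a short proof of this theorem,
assuming only the textbook formulas for Grover iteration and for measuring a
Fourier state. The main observation is that their complex-phase Grover operator,
helped by a short ``catalyst'' vector that never has to be prepared, turns the
mean into a phase \emph{exactly}. The resulting algorithm draws one sample, finds
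one maximum, and does one Fourier transform. Its analysis has no eigenvalue
estimates, no binary search, and no boosting of success probabilities.
\end{abstract}

\section{Introduction}

Consider a real random variable $\by$ with mean $\mu$ and standard deviation
$\sigma$, both unknown.\footnote{Random variables are set in \textbf{boldface}.}
The average of $n$ independent draws typically misses $\mu$ by about
$\sigma/\sqrt{n}$, and in general no classical use of the draws does better. A
quantum computer that can run the circuit generating $\by$, forward and backward,
can replace $\sqrt{n}$ by $n$. The sharp form of this statement is due to Kothari
and O'Donnell. (The model is recalled in Section~\ref{sec:prelims}; a ``sample''
is one use of the code.)

\begin{theorem}[\cite{KO23}]\label{thm:main}
Given a positive integer $n$ and the code for $\by$, a computationally efficient
quantum algorithm can produce, from $O(n)$ samples, an estimate $\hmu$ satisfying
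\[
  \Pr\bigl[\,|\hmu-\mu|>\sigma/n\,\bigr]\le 1/3 .
\]
\end{theorem}

\begin{remark}\label{rem:gates}
If the code has $S$ gates, then under the conventions of \cite{KO23} the algorithm
given here has $O(nS+n\log n)$ gates; see Appendix~\ref{sec:gates}. This slightly
improves their bound of $O(nS+n\log n\,(\log\log n)^2)$.
\end{remark}

Before \cite{KO23}, the theorem was known for Bernoulli variables \cite{BHMT02}.
With extra logarithmic factors, it was known when a bound on $\sigma$ is supplied
\cite{Hei02,Mon15}, and then in general \cite{Ham21}. The purpose of this paper is
to give a simpler proof of the full statement. Table~\ref{table:compare} compares
the two arguments.

\begin{table}[t]\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}p{.21\textwidth}p{.42\textwidth}p{.30\textwidth}@{}}
\toprule
\textbf{Step} & \textbf{In \cite{KO23}} & \textbf{Here}\\
\midrule
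Relate $\mu$ to a phase & concentration of a spectral distribution &
  an identity (Lemma~\ref{lem:catalyst})\\
Read off $\mu$ & gap test, binary search, majority votes, ``log\,log trick'' &
  one Fourier measurement (Lemma~\ref{lem:clock})\\
Find a truncation level & quantile estimation, cited from \cite{Ham21} &
  proved in Lemma~\ref{lem:max}\\
Find the scale of $\by$ & successive halving, ``log\,log trick'' again, estimators
  for Bernoulli and bounded variables &
  truncation level divided by $n$ (Lemma~\ref{lem:priority})\\
\bottomrule
\end{tabular}
\caption{Two proofs of Theorem~\ref{thm:main}.}
\label{table:compare}
\end{table}

\subsection{Methods}

The core of the proof is the case where the scale of $\by$ is known.

\begin{theorem}\label{thm:core}
Given $n$ and the code for a random variable $\by$ with $\E[\by^2]\le1$, a quantum
algorithm using $O(n)$ samples can estimate $\mu$ to within $1/n$, with
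probability at least $.8$.
\end{theorem}

We keep the unitary $\calU$ of \cite{KO23}: multiply each outcome by the phase
$(1-\ii y)/(1+\ii y)$, then reflect through the code's output state $\ket{\bone}$.
Kothari and O'Donnell locate the relevant eigenphases of $\calU$ within a constant
factor of $2|\mu|$. This tells them whether $\mu$ is near zero, and they find
$\mu$ by testing many shifts of $\by$. We do not look at eigenvectors. Instead we
rewrite one of their identities in the form
\begin{equation}\label{eqn:catalyst}
  \calU\bigl(\ket{\bone}+\ket{v}\bigr)=e^{\ii\theta}\ket{\bone}+\ket{v},
  \qquad \theta=-2\arctan\mu,
\end{equation}
where $\ket{v}$ is orthogonal to $\ket{\bone}$ and has length at most $\sigma$.
The catalyst $\ket{v}$ comes back unchanged, so it can be reused. We arrange
$N=O(n)$ rounds of reuse so as to build the state
$N^{-1/2}\sum_j e^{\ii j\theta}\ket{j}$, from which $\theta$ can be read. Leaving
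the catalyst out changes the final state by at most $2\sigma$, \emph{however large
$N$ is}.

\paragraph{Removing the promise.}
For general $\by$, we first center at one sample $m$. We then need a level at
which to truncate $\by-m$, and a bound on the second moment of what remains. One
number $\lambda$ supplies both. It is, in effect, the largest of $n^2$ draws of
$|\by-m|/\sqrt{\bu}$, where $\bu$ is uniform on $\{1,\dots,n^2\}$. Quantum maximum
finding obtains such a number from $O(n)$ samples.

\subsection{Earlier work}

The operator $\calU$, the notation $\ket{\bz}$ used below, and the identity
$(\Id-\calU)\ket{\bone+\ii\by}=2\ii\mu\ket{\bone}$, which is equivalent
to~\eqref{eqn:catalyst}, all come from \cite{KO23}. The closest alternative proof
that we know is Tang's \cite{Tan25}. It gives a different spectral analysis, still
refines its estimate in stages, and uses the reductions of \cite{KO23} when
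$\sigma$ is unknown.

An equation such as \eqref{eqn:catalyst} says that $\calU$ is a
\emph{transducer}. This notion, and the idea of analyzing an algorithm with a
catalyst but running it without one, are due to Belovs and Yolcu \cite{BY23} and
Belovs, Jeffery, and Yolcu \cite{BJY24}. Our Lemma~\ref{lem:clock} is a
special-purpose replacement for their general composition and implementation
theorems. Transducers have since been applied to phase and amplitude estimation
\cite{JW26,DLR26}, and to Hamiltonian simulation through Cayley transforms
\cite{CGWZ26}; our $e^{\ii\theta}$ is a scalar Cayley transform. Cornelissen,
Apers, and Gribling \cite{CAG26} give a mean estimation transducer, which splits
the random variable into dyadic ranges and incurs logarithmic factors.

As for Section~\ref{sec:consequences}, centering at a sample is from Montanaro
\cite{Mon15}, and truncating at a quantile is from Hamoudi \cite{Ham21}.
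Lemma~\ref{lem:max} is a variant of Hamoudi's quantile algorithm, which builds on
\cite{DH96,BBHT98}. Dividing weights by uniform random numbers and keeping the
largest is the idea of priority sampling \cite{DLT07} and precision sampling
\cite{AKO11}.

What we add is the reading of $\calU$ as a transducer, the circuit that exploits
it, and the use of priorities to merge the two searches for a truncation level and
a scale.

\section{Preliminaries}\label{sec:prelims}

We work in the model of \cite{KO23}.

\begin{definition}[Having the code]
Let $\by$ be given by a function $y:\Omega\to\mathbb{R}$ on a finite probability
space $(\Omega,p)$. Its \emph{code} is a pair of unitary circuits with
\[
  \calP\ket{\vec0}=\sum_{\omega}\sqrt{p(\omega)}\,\ket{\omega}\ket{g_\omega},
  \qquad
  \calY\ket{\omega}\ket{\vec0}=\ket{\omega}\ket{y(\omega)},
\]
where the $\ket{g_\omega}$ are arbitrary unit ``garbage'' vectors. A \emph{sample}
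is one application, possibly controlled, of $\calP$, $\calY$, or an inverse of
these.
\end{definition}

Any known function of $\by$ and some independent fair bits also has a code, each
use of which costs $O(1)$ samples from $\by$. The bits are made with Hadamard
gates, and the function is computed reversibly.

\begin{notation}
For a complex random variable $\bz$ on $(\Omega,p)$, put
$\ket{\bz}=\sum_\omega z(\omega)\sqrt{p(\omega)}\,\ket{\omega}\ket{g_\omega}$.
Thus $\ket{\bone}=\calP\ket{\vec0}$ and
$\langle\bw|\bz\rangle=\E[\overline{\bw}\bz]$. We write
$\REFL=2\ket{\bone}\bra{\bone}-\Id$. This is a reflection through $\ket{\vec0}$
conjugated by $\calP$, so it costs two samples.
\end{notation}

The following two facts are all that we import.

\begin{fact}[Fourier measurement {\cite{CEMM98,BHMT02}}]\label{fact:fourier}
Apply the inverse Fourier transform to
$N^{-1/2}\sum_{j=0}^{N-1}e^{\ii j\theta}\ket{j}$ and measure, obtaining $k$. With
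probability at least $8/\pi^2>.81$, the angle $2\pi k/N$ is within $2\pi/N$ of
$\theta$, modulo $2\pi$.
\end{fact}

\begin{fact}[Grover iteration {\cite{BBHT98,BHMT02}}]\label{fact:grover}
Let $A\subseteq\Omega$ have probability $\sin^2\varphi$. Starting from
$\ket{\bone}$, repeat $k$ times the step ``negate the outcomes in $A$, then apply
$\REFL$'', and measure $\omega$. The result lies in $A$ with probability
$\sin^2((2k+1)\varphi)$. Given that it does, its distribution is $p$ conditioned
on~$A$.
\end{fact}

\section{Establishing Theorem~\ref{thm:core} --- phase estimation with a catalyst}
\label{sec:core}

Scaling $\by$ and the target error down by the same constant affects the sample
count by only a constant factor. So in this section we assume
$\sigma,|\mu|\le1/200$.

\subsection{Algorithm description}

Let $N$ be the power of $2$ in $[8n,16n)$. We use a \emph{clock} register with
basis $\ket{0},\dots,\ket{N-1}$, and a \emph{work} register on which the code
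acts. On the work register, define
\[
  \ROT\,\ket{\omega}\ket{g_\omega}
   =\frac{1-\ii y(\omega)}{1+\ii y(\omega)}\,\ket{\omega}\ket{g_\omega},
  \qquad \calU=\REFL\cdot\ROT .
\]
To apply $\ROT$, compute $y(\omega)$, insert the phase, and uncompute. On the two
registers together, define
\[
  \SHIFT=\mathrm{INC}\otimes\ket{\bone}\bra{\bone}
         +\Id\otimes\bigl(\Id-\ket{\bone}\bra{\bone}\bigr),
  \qquad \mathrm{INC}\ket{j}=\ket{j+1\bmod N}.
\]
To apply $\SHIFT$, run $\calP^\dagger$, increment the clock controlled on the work
register being $\ket{\vec0}$, and run $\calP$. The algorithm is:
\begin{enumerate}
\item Prepare $N^{-1/2}\sum_{j}\ket{j}\ket{\bone}$.
\item For $t=1,\dots,N-1$: apply $\calU$ controlled on the clock being less than
      $t$, and then apply $\SHIFT$.
\item Do the Fourier measurement on the clock, getting an angle
      $\widehat\theta\in(-\pi,\pi]$. Output $-\tan(\widehat\theta/2)$ if
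      $|\widehat\theta|\le\pi/2$, and $0$ otherwise.
\end{enumerate}
Each round costs six samples, so the total is $O(n)$.

\subsection{The catalyst}

Put
\[
  \theta=-2\arctan\mu,\qquad
  \zeta=e^{\ii\theta}=\frac{1-\ii\mu}{1+\ii\mu},\qquad
  \ket{v}=\frac{\ii}{1+\ii\mu}\,\ket{\by-\mu}.
\]

\begin{lemma}\label{lem:catalyst}
The vector $\ket{v}$ is orthogonal to $\ket{\bone}$, has length at most $\sigma$,
and satisfies $\calU(\ket{\bone}+\ket{v})=\zeta\ket{\bone}+\ket{v}$.
\end{lemma}

\begin{proof}
The first two claims hold because $\E[\by-\mu]=0$ and $\E[(\by-\mu)^2]=\sigma^2$.
In particular $\REFL$ negates $\ket{\by-\mu}$, while it fixes $\ket{\bone}$. Hence
\begin{align*}
  (1+\ii\mu)\ket{\bone}+\ii\ket{\by-\mu}=\ket{\bone+\ii\by}
  &\ \xrightarrow{\ \ROT\ }\
   \ket{\bone-\ii\by}=(1-\ii\mu)\ket{\bone}-\ii\ket{\by-\mu}\\
  &\ \xrightarrow{\,\REFL\,}\ (1-\ii\mu)\ket{\bone}+\ii\ket{\by-\mu}.
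\end{align*}
Now divide by $1+\ii\mu$.
\end{proof}

\subsection{Doing without the catalyst}

Let $\ket{f}=N^{-1/2}\sum_j\zeta^j\ket{j}$ be the clock state that we would like
to measure.

\begin{lemma}\label{lem:clock}
The state after Step~2 is within distance $2\sigma$ of $\ket{f}\ket{\bone}$.
\end{lemma}

\begin{proof}
For $0\le t\le N-1$, consider the clock state
\[
  \ket{c_t}=N^{-1/2}\,(1,\zeta,\zeta^2,\dots,\zeta^t,1,\dots,1).
\]
The algorithm starts in $\ket{c_0}\ket{\bone}$, and $\ket{c_{N-1}}=\ket{f}$. We
claim that round $t$ maps
\begin{equation}\label{eqn:round}
  \ket{c_{t-1}}\ket{\bone}+\ket{f}\ket{v}
  \quad\longmapsto\quad
  \ket{c_{t}}\ket{\bone}+\ket{f}\ket{v}.
\end{equation}
On the left, the work vector attached to a clock value $j<t$ is
$N^{-1/2}\zeta^j(\ket{\bone}+\ket{v})$. By Lemma~\ref{lem:catalyst}, $\calU$
multiplies its $\ket{\bone}$ coefficient by $\zeta$ and preserves its $\ket{v}$
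coefficient. Clock values $j\ge t$, which include $j=N-1$, are untouched. So the
controlled $\calU$ produces
\[
  N^{-1/2}\,(\zeta,\zeta^2,\dots,\zeta^t,1,\dots,1)\otimes\ket{\bone}
  +\ket{f}\ket{v}.
\]
Next, $\SHIFT$ moves the last $1$ of this list to the front, giving $\ket{c_t}$.
It fixes $\ket{f}\ket{v}$, since $\ket{v}$ is orthogonal to $\ket{\bone}$. This
proves~\eqref{eqn:round}.

Let $\calA$ be the unitary performed by all of Step~2. Chaining \eqref{eqn:round}
over the rounds and rearranging,
\[
  \calA\ket{c_0}\ket{\bone}-\ket{f}\ket{\bone}
   =\ket{f}\ket{v}-\calA\ket{f}\ket{v}.
\]
Each of the two vectors on the right has length at most $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
If two unit vectors are at distance $\delta$, then the probabilities they assign
to any measurement event differ by at most $\delta$. By Lemma~\ref{lem:clock} and
Fact~\ref{fact:fourier}, $\widehat\theta$ is therefore within $2\pi/N$ of $\theta$
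modulo $2\pi$ with probability at least $.81-2\sigma\ge.8$. Suppose this happens.
Since $|\theta|\le.01$ and $2\pi/N\le\pi/4$, there is no wraparound, and both
angles lie in $[-\pi/2,\pi/2]$. On this interval the function
$\alpha\mapsto-\tan(\alpha/2)$ is $1$-Lipschitz, and it sends $\theta$ to $\mu$.
The error is thus at most $2\pi/N<1/n$.
\end{proof}

\section{Consequences}\label{sec:consequences}

We now deduce Theorem~\ref{thm:main}, calling Theorem~\ref{thm:core} only once.
Here we count samples; gates are counted in Appendix~\ref{sec:gates}.

\subsection{Finding a maximum}

The next lemma says that $O(n)$ samples yield a number that behaves like the
largest of $\Theta(n^2)$ independent draws.

\begin{lemma}\label{lem:max}
Let $\bw\ge0$ be a random variable, and write $\tau(a)=\Pr[\bw>a]$. Using the code
for $\bw$ $O(n)$ times, we can output a number $\blam$, equal to $0$ or to a value
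of $\bw$, such that:
\begin{enumerate}
\item[(i)] $\tau(\blam)\le1/n^2$ except with probability at most $.04$;
\item[(ii)] $\Pr[\blam>a]\le Cn^2\tau(a)$ for all $a\ge0$, where $C$ is a
universal constant.
\end{enumerate}
\end{lemma}

\begin{proof}
We will assume $\tau(0)\le1/2$, and prove (ii) together with
$\E[\tau(\blam)]\le1/(50n^2)$. This suffices. Indeed, multiplying a general $\bw$
by an independent fair bit halves $\tau$, so for the original $\tau$ we get (ii)
and $\E[\tau(\blam)]\le1/(25n^2)$. Then (i) follows from Markov's inequality.

Let $R$ be least with $(.9)^R\le1/(50n^2)$, and let $K_r$ be the least power of
$2$ with $K_r^2\ge5/(.9)^r$. Start with $\blam_0=0$. In round $r=1,\dots,R$,
choose $k$ uniformly from $\{0,\dots,K_r-1\}$, do $k$ Grover iterations for the
event $\{\bw>\blam_{r-1}\}$, and measure a value of $\bw$. Let $\blam_r$ be the
larger of this value and $\blam_{r-1}$. Output $\blam=\blam_R$. Summing a
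geometric series gives $\sum_rK_r=O(n)$, which bounds the cost.

Condition on the history before round $r$, and write
$q=\tau(\blam_{r-1})=\sin^2\varphi$ with $0\le\varphi\le\pi/4$. Suppose first that
$q\ge1/K_r^2$. Then $\sin2\varphi\ge\sqrt q\ge1/K_r$, so by Fact~\ref{fact:grover}
the round finds a larger value with probability
\[
  \frac1{K_r}\sum_{k=0}^{K_r-1}\sin^2((2k+1)\varphi)
  =\frac12-\frac{\sin(4K_r\varphi)}{4K_r\sin2\varphi}\ge\frac14 .
\]
Given that it does, the mean of $\tau(\blam_r)$ is $q\Pr[\bw''>\bw']\le q/2$,
where $\bw',\bw''$ are independent draws of $\bw$ conditioned on exceeding
$\blam_{r-1}$. So the mean of $\tau(\blam_r)$ is at most $\frac78q$. If instead
$q<1/K_r^2$, then $\tau(\blam_r)\le q\le\frac78q+1/(8K_r^2)$. Averaging over the
history,
\[
  \E[\tau(\blam_r)]\le\tfrac78\E[\tau(\blam_{r-1})]+\tfrac1{40}(.9)^r .
\]
As $\frac78+\frac1{40}=.9$, induction gives $\E[\tau(\blam_r)]\le(.9)^r$. At $r=R$
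this is the desired bound.

For (ii), if $\blam>a$ then some round has $\blam_{r-1}\le a<\blam_r$. Given $k$
and any history with $\blam_{r-1}\le a$, Fact~\ref{fact:grover} shows that
$\blam_r>a$ has probability
\[
  \sin^2((2k+1)\varphi)\cdot\frac{\tau(a)}{\sin^2\varphi}
  \le(2k+1)^2\,\tau(a)\le4K_r^2\,\tau(a)
\]
(or probability $0$, if $\varphi=0$). Sum over $r$, using
$\sum_rK_r^2\le(\sum_rK_r)^2=O(n^2)$.
\end{proof}

\subsection{One number gives both the truncation level and the scale}

From now on, assume without loss of generality that $n$ is a power of $2$.

\begin{lemma}\label{lem:priority}
Let $\bd$ be a real random variable with $s=\sqrt{\E[\bd^2]}$, and let $\bu$ be
independent of it and uniform on $\{1,\dots,n^2\}$. Put $\bw=|\bd|/\sqrt{\bu}$ and
$\tau(a)=\Pr[\bw>a]$.
\begin{enumerate}
\item[(a)] For all $a>0$, we have $n^2\tau(a)\le s^2/a^2$.
\item[(b)] If $\lambda\ge0$ and $\tau(\lambda)\le1/n^2$, then the truncation
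$\bd'=\bd\cdot1_{\{|\bd|\le n\lambda\}}$ satisfies
\[
  \E[(\bd')^2]\le2\lambda^2
  \qquad\text{and}\qquad
  \bigl|\E[\bd]-\E[\bd']\bigr|\le s/n .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h(x)$ count the integers $u\in\{1,\dots,n^2\}$ with $u<x$, so that
$n^2\tau(a)=\E[h(\bd^2/a^2)]$. For $x\ge0$ we have $h(x)\le x$, which gives~(a).

For $0\le x\le n^2$ we also have $x\le h(x)+1$. So if $\lambda>0$, then
$\E[(\bd')^2]/\lambda^2\le n^2\tau(\lambda)+1\le2$; and if $\lambda=0$, then
$\bd'=0$. Finally, $|\bd|>n\lambda$ forces $\bw>\lambda$, so Cauchy--Schwarz gives
\[
  \bigl|\E[\bd-\bd']\bigr|
  \le s\sqrt{\Pr[|\bd|>n\lambda]}\le s\sqrt{\tau(\lambda)}\le s/n. \qedhere
\]
\end{proof}

\subsection{The full algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Do the following, at a cost of $O(n)$ samples on every run.
\begin{enumerate}
\item Draw one value $m$ of $\by$, and let $\bd=\by-m$.
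\item Apply Lemma~\ref{lem:max} to $\bw=|\bd|/\sqrt{\bu}$, obtaining $\lambda$.
      Let $\bd'=\bd\cdot1_{\{|\bd|\le n\lambda\}}$.
\item If $\lambda=0$, output $m$. Otherwise apply Theorem~\ref{thm:core} to
      $\bx=\bd'/(2\lambda)$, obtaining $\widehat x$, and output
      $m+2\lambda\widehat x$.
\end{enumerate}
If $\sigma=0$, then $m=\mu$ and $\lambda=0$, so the output is exact. Otherwise
$s^2=\E[\bd^2]=\sigma^2+(m-\mu)^2$ is positive, and each of the following fails
with probability at most $.04$:
\begin{itemize}
\item $s\le6\sigma$, since Chebyshev's inequality bounds the chance that
      $|m-\mu|>5\sigma$;
\item $\lambda\le5\sqrt C\,s$, by Lemmas~\ref{lem:max}(ii)
      and~\ref{lem:priority}(a);
\item $\tau(\lambda)\le1/n^2$, by Lemma~\ref{lem:max}(i).
\end{itemize}
Suppose all three hold. By Lemma~\ref{lem:priority}(b), the number $m+\E[\bd']$ is
within $s/n$ of $\mu$. If $\lambda=0$, this number is the output. If $\lambda>0$,
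the same lemma gives $\E[\bx^2]\le1/2$, so by Theorem~\ref{thm:core} the output is
within $2\lambda/n$ of this number except with probability at most $.2$.
Altogether, except with probability $3(.04)+.2<1/3$, the error is at most
\[
  (s+2\lambda)/n\le6\bigl(1+10\sqrt C\bigr)\,\sigma/n .
\]
Running the algorithm with $n$ enlarged by a constant factor makes this at most
$\sigma/n$. Computational efficiency is verified in Appendix~\ref{sec:gates}.
\end{proof}

\begin{thebibliography}{CGWZ26}\small

\bibitem[AKO11]{AKO11} A.~Andoni, R.~Krauthgamer, and K.~Onak.
Streaming algorithms via precision sampling. In \emph{FOCS}, 2011.

\bibitem[BBHT98]{BBHT98} M.~Boyer, G.~Brassard, P.~H{\o}yer, and A.~Tapp.
Tight bounds on quantum searching. \emph{Fortschritte der Physik} 46, 1998.

\bibitem[BHMT02]{BHMT02} G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp.
Quantum amplitude amplification and estimation.
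\emph{Contemporary Mathematics} 305, 2002.

\bibitem[BJY24]{BJY24} A.~Belovs, S.~Jeffery, and D.~Yolcu.
Taming quantum time complexity. \emph{Quantum} 8, 2024. arXiv:2311.15873.

\bibitem[BY23]{BY23} A.~Belovs and D.~Yolcu.
One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003, 2023.

\bibitem[CAG26]{CAG26} A.~Cornelissen, S.~Apers, and S.~Gribling.
Improved quantum volume estimation with transducers and amortized quantum walks.
arXiv:2609.40217, 2026.

\bibitem[CEMM98]{CEMM98} R.~Cleve, A.~Ekert, C.~Macchiavello, and M.~Mosca.
Quantum algorithms revisited. \emph{Proceedings of the Royal Society A} 454, 1998.

\bibitem[CGWZ26]{CGWZ26} B.~Chen, M.~Gao, X.~Wang, and S.~Zhou.
Time-dependent Hamiltonian simulation with optimal query complexity.
arXiv:2608.06094, 2026.

\bibitem[DH96]{DH96} C.~D\"urr and P.~H{\o}yer.
A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014, 1996.

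\bibitem[DLR26]{DLR26} B.~Dubus, J.~Ladeuze, and J.~Roland.
Optimal transducers using symmetries. arXiv:2610.02133, 2026.

\bibitem[DLT07]{DLT07} N.~Duffield, C.~Lund, and M.~Thorup.
Priority sampling for estimation of arbitrary subset sums.
\emph{Journal of the ACM} 54(6), 2007.

\bibitem[Ham21]{Ham21} Y.~Hamoudi.
Quantum sub-Gaussian mean estimator. In \emph{ESA}, 2021. arXiv:2108.12172.

\bibitem[Hei02]{Hei02} S.~Heinrich.
Quantum summation with an application to integration.
\emph{Journal of Complexity} 18(1), 2002.

\bibitem[JW26]{JW26} S.~Jeffery and F.~Witteveen.
Optimal quantum algorithm for ground-state energy estimation with a guiding state.
arXiv:2608.24494, 2026.

\bibitem[KO23]{KO23} R.~Kothari and R.~O'Donnell.
Mean estimation when you have the source code; or, quantum Monte Carlo methods.
In \emph{SODA}, 2023. arXiv:2208.07544.

\bibitem[Mon15]{Mon15} A.~Montanaro.
Quantum speedup of Monte Carlo methods.
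\emph{Proceedings of the Royal Society A} 471, 2015.

\bibitem[Tan25]{Tan25} L.~Tang.
More-efficient quantum multivariate mean value estimator from generalized Grover
operator. arXiv:2504.06940, 2025.

\end{thebibliography}

\appendix
\section{Gate complexity}\label{sec:gates}

Here we prove Remark~\ref{rem:gates}. Two rounding steps remove the square roots,
divisions, and arctangents from the algorithm's loops.

\paragraph{Assumptions.}
We count as in \cite[Appendix~A]{KO23}. The gates are CNOT and all one-qubit
gates, and the code has $S$ of them. On the numbers that the code outputs,
subtraction, comparison, rounding to a power of $2$, and scaling by a power of $2$
are each charged $O(S)$ gates.

\paragraph{Finding the maximum.}
Replace $\bw$ by
$2^{\lceil\log_2|\bd|\rceil-\lfloor(\log_2\bu)/2\rfloor}$, or by $0$ when $\bd=0$.
This lies between $|\bd|/\sqrt{\bu}$ and $4|\bd|/\sqrt{\bu}$. Therefore
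Lemma~\ref{lem:priority}(b) remains true, and part~(a) loses a factor of $16$,
which changes only the constant in the final error bound. A Grover iteration now
takes $O(S+\log n)$ gates. Moreover $\lambda$ is $0$ or a power of $2$, so
$\bx=\bd'/(2\lambda)$ can also be computed with $O(S+\log n)$ gates.

\paragraph{The phases.}
We always have $|\bx|\le n/2$. Round $\bx$ toward zero to a multiple of $1/n$.
This leaves $O(\log n)$ bits, moves the mean by at most $1/n$, and does not
increase the second moment.

Next, round each nonzero value randomly to a signed power of $2$, as follows. If
its magnitude is $2^e(1+\beta)$, with $e$ an integer and $0\le\beta<1$, add to the
magnitude a uniformly random multiple of $1/n$ in $[0,2^e)$, and keep only the
leading bit of the sum. The magnitude becomes $2^{e+1}$ with probability $\beta$,
and $2^e$ otherwise. So the mean is unchanged, and the second moment grows by a
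factor of at most $\max_\beta(1+3\beta)/(1+\beta)^2\le2$. The bound
$\E[\bx^2]\le1/2$ thus still yields the promise of Theorem~\ref{thm:core}. The
rounding takes $O(\log n)$ gates: a prefix-OR to mask a string of fair bits, an
addition, and a second prefix-OR to isolate the leading bit.

Take the scaling constant at the start of Section~\ref{sec:core} to be $256$. Each
value passed to $\ROT$ then consists of a sign and a string of $O(\log n)$ bits,
at most one of which is set. So the phase is applied \emph{exactly} by $O(\log n)$
phase gates, each controlled on the sign and one bit, with angles that are fixed
in advance.

\paragraph{The total.}
Apart from calls to the code, $\REFL$, $\SHIFT$, and the clock control need only a
test for zero on $O(S+\log n)$ qubits, and an increment or comparison on
$O(\log n)$ qubits. Each of the $O(n)$ Grover iterations and clock rounds
therefore has $O(S+\log n)$ gates. The Fourier transform is done once, as is the
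evaluation of the tangent, to enough precision that $\widehat x$ moves by at most
$1/n$. Together these take $\mathrm{polylog}(n)$ gates. The roundings add
$O(\lambda/n)$ to the final error, which again affects only the constant. The
total is $O(nS+n\log n)$ gates.

\end{document}
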